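\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{The Exact Price of Misspecification in Universal Batch Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batch learning with log-loss when the learner competes with a hypothesis class $\Theta$ and the i.i.d.\ data come from a larger family $\Phi$. Vituri and Feder proposed that the min-max regret is essentially the conditional capacity $C_{c,N}(\Theta)$, which is the regret of the well-specified problem. We determine how far this holds for general classes. Suppose that the sources have uniformly bounded densities, and that $\Theta$ is bounded away from zero and totally bounded in the uniform norm. If $C_{c,N}(\Theta)\sim\kappa N^{-\alpha}$ with $1/2<\alpha\le1$, then misspecification asymptotically multiplies the regret by at most
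\[
\frac{4^\alpha}{2\alpha-1},
\]
whatever $\Phi$ is. This factor is optimal for every such $\alpha$, and no finite factor exists for $\alpha\le1/2$. At the parametric rate the worst-case price is therefore exactly $4$, already on finite alphabets. The factors come from one integral transform of the capacity curve of $\Theta$, which also gives a bound at every sample size. The results extend to supervised learning with arbitrary label distributions.
\end{abstract}

\section{Introduction}\label{sec:intro}
A basic question of learning theory is how much harder it is to compete with a model than to learn it when it is correct. In batch learning with log-loss, the learner sees $N-1$ samples and assigns a probability to the next one. If the source belongs to the hypothesis class $\Theta$, the min-max regret is the conditional capacity $C_{c,N}(\Theta)$ \cite{FF}. If the source is only known to belong to a family $\Phi\supset\Theta$, the min-max regret $R_N^*(\Theta,\Phi)$ is at least as large.

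Following the online analysis of Feder and Polyanskiy \cite{FP}, Vituri and Feder \cite{VF,VF2} expressed $R_N^*(\Theta,\Phi)$ as a penalized conditional capacity. They bounded it by the capacity of a neighborhood of $\Theta$ plus an $o(1)$ term, and concluded that $\Theta$ rather than $\Phi$ governs the problem. Their computations for Bernoulli classes support this conclusion. Their bound, however, assumes $C_{c,N}(\Phi)\to0$, in which case the regret is itself $o(1)$, so it does not compare $R_N^*$ with $C_{c,N}(\Theta)$ on their own scale. In \cite{VF} they ask when the two agree, conjecture a supervised analogue, and leave open the case of an unknown feature distribution.

For general classes, the closest earlier comparison that we know concerns rates. In square-loss regression with empirical entropy of order $\eps^{-p}$, Rakhlin, Sridharan and Tsybakov \cite{RST} showed that the well-specified and misspecified rates agree for $p<2$, that is, for rates faster than $N^{-1/2}$, and that they can differ for larger classes. Such arguments pass through metric entropy, as in \cite{YB}, and lose constants on both sides.

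In this work the two regrets are compared directly. The relevant quantity is the transform
\begin{equation}\label{T}
T_\Theta(n)=\int_{1/4}^\infty C_{c,\lceil nx\rceil}(\Theta)\,\frac{dx}{\sqrt x}.
\end{equation}
Our first result bounds $R_N^*(\Theta,\Phi)$ essentially by $T_\Theta(N/\Lambda^3)$, where $\Lambda$ bounds the density ratios. It needs no other assumption, and as $\Lambda\to1$ it is sharp for every step-shaped capacity curve. Our main result removes the loss due to $\Lambda$ when $\Theta$ is totally bounded and its capacity decays as $N^{-\alpha}$. This gives the factor $4^\alpha/(2\alpha-1)$, which we show to be optimal. The class $\Theta$ need not be smooth, convex or finite-dimensional, and $\Phi$ need not be learnable.

The proof bounds the Bayes regret by the maximum of a process with a negative quadratic offset. Such processes are familiar from the analysis of aggregation \cite{LRS,Bellec}. We then control this maximum, with no loss of constants, by following the heat flow in Wasserstein space. This step is related to recent work that compares the Gaussian width with the area under the MMSE curve \cite{Zadik,IE}, where the optimal constants are now known \cite{IM}. Lemma~\ref{lem:heat} is a localized inequality of that kind, and we claim no novelty for the width bound that it yields in the limit of large noise.

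The paper is organized as follows. Section~\ref{sec:problem} states the problem. Section~\ref{sec:analysis} proves the upper bounds, and Section~\ref{sec:extremal} constructs classes that attain them. Section~\ref{sec:ext} treats supervised learning, and Section~\ref{sec:conc} concludes.

\section{Problem Statement}\label{sec:problem}
\subsection{The misspecified batch setting}
Let $\nu$ be a probability measure on an alphabet $\mathcal Y$, and let $\Theta\subset\Phi$ be sets of densities with respect to $\nu$. Unless stated otherwise we assume
\begin{equation}\label{bounded}
\theta\ge b>0\ \text{ for }\theta\in\Theta,\qquad p\le B\ \text{ for }p\in\Phi,\qquad \Lambda\equiv B/b .
\end{equation}
On a finite alphabet, $\Phi$ may thus be the whole simplex and $\Theta$ any set that stays away from its faces. The samples $Y_1,Y_2,\dots$ are i.i.d.\ with density $p$, logarithms are natural, and
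\[
R_N^*(\Theta,\Phi)=\inf_Q\sup_{p\in\Phi,\ \theta\in\Theta}E\log\frac{\theta(Y_N)}{Q(Y_N|Y^{N-1})},
\qquad C_{c,N}(\Theta)=R_N^*(\Theta,\Theta).
\]
The capacity is nonincreasing in $N$ and is at most $\log\Lambda$.

\subsection{Basic definitions}
Norms and inner products are those of $L_2(\nu)$. By Taylor's formula for $x\log x$,
\begin{equation}\label{quad}
\frac{\|q-q'\|^2}{2B}\le D(q\|q')\ \text{ if }q,q'\le B,\qquad
D(q\|q')\le\frac{\|q-q'\|^2}{2b}\ \text{ if }q,q'\ge b .
\end{equation}

A \emph{prior} is a finitely supported law of the pair $(p,\theta)$. Given an observation $O$, let $\hat p=E[p|O]$. The Bayes regret and the posterior variance of the hypothesis are
\begin{equation}\label{r}
r(O)=E\int p\log\frac\theta{\hat p}\,d\nu=E\ip{p-\hat p}{\log\theta}-E\,D(\hat p\|\theta),
\qquad v(O)=E\|\theta-E[\theta|O]\|^2 .
\end{equation}
Equivalently, $r(O)=E\,D(p\|\hat p)-E\,D(p\|\theta)$. Both $r(Y^k)$ and $v(Y^k)$ are nonincreasing in $k$, and $|r(Y^k)|\le\log\Lambda$.

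A \emph{replica} $(p',\theta')$ is a conditionally independent copy of $(p,\theta)$ given $O$, so that $v(O)=\frac12E\|\theta'-\theta\|^2$. Let $g$ be a bounded function on $\mathcal Y$ determined by $\theta$, let $g'$ be its replica, and let $\ell$ be a linear functional determined by $O$. Exchanging the two copies gives $E\,\ell(g'-g)=0$ and $E\ip{\hat p}{g}=E\ip{p}{g'}$. Hence
\begin{equation}\label{replica}
E\ip{p-\hat p}{g}=E\big[\ell(g'-g)-\ip{p}{g'-g}\big].
\end{equation}

We use two auxiliary observations. The \emph{Poisson sample} is $S_s=(K,Y^K)$, where $K$ is an independent Poisson variable of mean $s$. Write $\tilde C(s)=E\,C_{c,K+1}(\Theta)$. Monotonicity and Chernoff's bound give, for $0<\eta<1$,
\begin{equation}\label{poisson}
r(Y^{N-1})\le r(S_{(1-\eta)N})+2e^{-\eta^2N/2}\log\Lambda,\qquad
\tilde C(s)\le C_{c,\lceil(1-\eta)s\rceil}(\Theta)+e^{-\eta^2s/2}\log\Lambda .
\end{equation}
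The \emph{Gaussian observation} is $G_t=p+Z/\sqrt t$. Here $Z$ is an independent standard normal vector in a finite-dimensional subspace of $L_2(\nu)$ containing all values of $p$, $\theta$ and $\log\theta$. For a finitely supported law $\pi$ of $\theta$, we denote by $m_\pi(t)$ the MMSE of $\theta$ given $\theta+Z/\sqrt t$.

We rely on three published facts.
\begin{enumerate}
\item[(F1)] \emph{I-MMSE} \cite{GSV}. We have $\frac{d}{dt}I(\theta;\theta+Z/\sqrt t)=m_\pi(t)/2$.
\item[(F2)] \emph{Sudakov--Fernique} \cite{Chatterjee}. If two Gaussian vectors have equal means and $E(X_i-X_j)^2\le E(X_i'-X_j')^2$ for all $i,j$, then $E\max_iX_i\le E\max_iX_i'$.
\item[(F3)] \emph{Evolution variational inequality} \cite[Section 11.2]{AGS}. Let $\mu,\varrho$ be laws on $\mathbb R^d$ with finite second moments, let $\varrho$ have finite differential entropy $\mathsf h(\varrho)$, and let $\mu_t=\mu*\mathcal N(0,2tI)$. With $W_2$ the quadratic Wasserstein distance, $\frac12\frac d{dt}W_2^2(\mu_t,\varrho)\le\mathsf h(\mu_t)-\mathsf h(\varrho)$ for almost every $t>0$.
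\end{enumerate}

\section{Misspecified Regret Analysis}\label{sec:analysis}
\subsection{Reduction to Gaussian Observations}
We begin with the duality of \cite[Theorem 1]{VF}, in a form valid for any alphabet.

\begin{lem}\label{lem:dual}
$R_N^*(\Theta,\Phi)$ is the supremum of $r(Y^{N-1})$ over all priors.
\end{lem}
\begin{proof}
The predictor $\hat p$ minimizes the average regret, which gives one inequality. The conditional densities with $\eta\le Q\le B$ form a weakly compact convex subset of $L_2(\nu^N)$. On this set the average regret is convex and norm-continuous, hence weakly lower semicontinuous. It is affine in the prior. By the minimax theorem \cite{Fan} we may choose $Q$ after the prior. The choice $(1-\eta)\hat p+\eta$ has average regret at most $r(Y^{N-1})-\log(1-\eta)$. Let $\eta\to0$.
\end{proof}

The next Lemma compares the two auxiliary observations in the less-noisy order of \cite{KM}.

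\begin{lem}\label{lem:noisy}
Let $U$ be conditionally independent of the observations given $(p,\theta)$. Then $I(U;S_s)\ge I(U;G_{s/B})$. If also $p\ge b$, then $I(U;S_s)\le I(U;G_{s/b})$.
\end{lem}
\begin{proof}
Let $F(s,t)=I(U;S_s,G_t)$, $\hat p=E[p|S_s,G_t]$ and $\tilde p=E[p|S_s,G_t,U]$. Differentiating the Poisson weights gives
\[
\partial_sF=\sum_k\Pr(K=k)\,I(U;Y_{k+1}|Y^k,G_t)=E\,D(\tilde p\|\hat p).
\]
Since $I(U;G_t|S_s)=I(p;G_t|S_s)-I(p;G_t|S_s,U)$, applying (F1) conditionally gives
\[
\partial_tF=\tfrac12E\|p-\hat p\|^2-\tfrac12E\|p-\tilde p\|^2=\tfrac12E\|\tilde p-\hat p\|^2 .
\]
Both derivatives are continuous. By \eqref{quad}, $F$ is nondecreasing along the segment from $(0,s/B)$ to $(s,0)$. If $p\ge b$, it is nonincreasing along the segment from $(0,s/b)$ to $(s,0)$.
\end{proof}

If $U$ is a fresh sample from $p$, then $E\,D(p\|\hat p)=I(U;p)-I(U;O)$. Therefore
\begin{equation}\label{rSG}
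r(S_s)\le r(G_{s/B}).
\end{equation}
In the well-specified case $p=\theta$, the second half of the Lemma gives $m_\pi(t)\le2B\,r(G_t)\le 2B\,r(S_{bt})$. Thus, for every law $\pi$ on hypotheses with values in $[b,B]$,
\begin{equation}\label{mC}
m_\pi(t)\le2B\,\tilde C(bt).
\end{equation}

The transform \eqref{T} enters through the following Lemma. For a finitely supported law $\pi$ of $\theta\in\mathbb R^d$ and an independent standard normal $Z$, define
\[
\Omega_\pi(\sigma)=\inf_u E\Big\{u(\theta)+\max_q\big[\sigma\ip{Z}{q-\theta}-\tfrac12\|q-\theta\|^2-u(q)\big]\Big\},
\]
where $q$ ranges over the support of $\pi$ and $u$ over the real functions on it.

\begin{lem}\label{lem:heat}
For every $n>0$, $\displaystyle\ \Omega_\pi(2/\sqrt n)\le\int_{1/4}^\infty m_\pi(nx)\,\frac{dx}{\sqrt x}$.
\end{lem}
\begin{proof}
Let $\sigma=2/\sqrt n$, $X_\tau=\theta+\tau Z$ and $I(\tau)=I(\theta;X_\tau)$. Let $\Gamma(\tau)$ be the largest expected inner product over couplings of the laws of $X_\tau$ and $X_\sigma$. This function is Lipschitz, and $\Gamma(\sigma)=E\|\theta\|^2+\sigma^2d$. The square bracket in the definition of $\Omega_\pi$ equals $\frac12\sigma^2\|Z\|^2-\frac12\|X_\sigma-q\|^2-u(q)$. Kantorovich duality therefore gives
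\[
\Omega_\pi(\sigma)=\tfrac12\sigma^2d-\tfrac12W_2^2(\theta,X_\sigma)=\Gamma(0)-E\|\theta\|^2 .
\]
For $\lambda>0$ we have
\begin{align*}
W_2^2(X_\tau,\lambda X_\sigma)&=E\|\theta\|^2+\tau^2d+\lambda^2E\|X_\sigma\|^2-2\lambda\Gamma(\tau),\\
\mathsf h(X_\tau)&=I(\tau)+\mathsf h(Z)+d\log\tau .
\end{align*}
Apply (F3) with $t=\tau^2/2$ and with $\varrho$ the law of $\lambda X_\sigma$. For almost every $\tau$,
\[
\tau d-\lambda\Gamma'(\tau)\le\tau\Big[I(\tau)-I(\sigma)+d\log\frac{\tau}{\lambda\sigma}\Big]
\]
holds for all rational $\lambda>0$, and so for all $\lambda>0$. The choice $\lambda=\tau/\sigma$ gives $\Gamma'(\tau)\ge\sigma d-\sigma[I(\tau)-I(\sigma)]$. When we integrate over $(0,\sigma)$ the dimension cancels:
\[
\Omega_\pi(\sigma)\le\sigma\int_0^\sigma[I(\tau)-I(\sigma)]\,d\tau
=\sigma\int_0^\sigma m_\pi(\tau^{-2})\,\tau^{-2}\,d\tau .
\]
The equality uses integration by parts and $I'(\tau)=-m_\pi(\tau^{-2})\tau^{-3}$. Substitute $\tau^{-2}=nx$.
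\end{proof}

\subsection{Bounding the Min-Max Regret}
Our first result bounds the misspecified regret by the capacities of $\Theta$ itself.

\begin{thm}\label{thm:transform}
Assume \eqref{bounded}. For every $\eps\in(0,1)$ there is $A=A(\eps,\Lambda)$ such that for all $N$,
\[
C_{c,N}(\Theta)\le R_N^*(\Theta,\Phi)\le T_\Theta\big((1-\eps)N/\Lambda^3\big)+Ae^{-N/A}.
\]
\end{thm}
\begin{proof}
The lower bound follows from $\Theta\subset\Phi$. For the upper bound fix a prior, let $\pi$ be the law of $\theta$, and take $O=G_t$. By \eqref{quad} and \eqref{r},
\begin{equation}\label{rv}
r(G_t)\le E\ip{p-\hat p}{\log\theta}-\frac{v(G_t)}{2B}.
\end{equation}
Use \eqref{replica} with $\ell=\ip{G_t}{\cdot}$. For every $\lambda>0$ we claim that
\begin{align}
E\ip{p-\hat p}{\log\theta}-\lambda v(G_t)
&=E\Big[\frac{\ip{Z}{\log\theta'-\log\theta}}{\sqrt t}-\frac\lambda2\|\theta'-\theta\|^2\Big]\notag\\
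&\le\lambda\,\Omega_\pi\Big(\frac1{\lambda b\sqrt t}\Big).\label{cov}
\end{align}
To see the inequality, add $\lambda[u(\theta)-u(\theta')]$, which has mean zero, and replace $\theta'$ by the maximizing point $q$. The noise $Z$ is independent of $\theta$, and $\|\log q-\log q'\|\le\|q-q'\|/b$. So (F2), applied conditionally on $\theta$, replaces $\log q-\log\theta$ by $(q-\theta)/b$. Then minimize over $u$.

Now take $\lambda=1/(2B)$ and $t=s/B$. Combining \eqref{rSG}, \eqref{rv}, \eqref{cov}, Lemma~\ref{lem:heat} and \eqref{mC},
\[
r(S_s)\le\frac1{2B}\int_{1/4}^\infty m_\pi\Big(\frac{sx}{B\Lambda^2}\Big)\frac{dx}{\sqrt x}
\le\int_{1/4}^\infty\tilde C\Big(\frac{sx}{\Lambda^3}\Big)\frac{dx}{\sqrt x}.
\]
Apply both parts of \eqref{poisson} with $\eta=\eps/2$, and then Lemma~\ref{lem:dual}.
\end{proof}

The family $\Phi$ enters Theorem~\ref{thm:transform} only through $B$, and some restriction of this kind is necessary. On $k^3$ letters, let $\Theta$ consist of the distributions proportional to $1+\mathbf 1_F$ with $|F|=k$. Then $C_{c,t}(\Theta)\le\min\{k^{-2},3k\log k/t\}$, so $T_\Theta(n)\to0$ as $k\to\infty$ for each $n$. Now let the source be uniform on a random $F$. Then $H(Y_N|Y^{N-1})\ge(1-N/k)\log(k^3-N)$, while the matching hypothesis has loss $\log((k^3+k)/2)$. The regret is therefore at least $\log2-o(1)$.

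\subsection{The Exact Price of Misspecification}
We now remove the factor $\Lambda^3$. The first step reduces $\Theta$ to a small neighborhood of one hypothesis. For $\theta_*\in\Theta$, let $\Theta(\theta_*,\delta)=\{\theta\in\Theta:\|\log(\theta/\theta_*)\|_\infty\le\delta\}$.

\begin{lem}\label{lem:local}
Assume \eqref{bounded}, and let $\Theta$ be totally bounded in $L_\infty(\nu)$. For all $\delta,\eps\in(0,1)$ there is $A$ such that, for large $N$,
\[
R_N^*(\Theta,\Phi)\le\sup_{\theta_*\in\Theta}R^*_{N-\lceil\eps N\rceil}\big(\Theta(\theta_*,\delta),\Phi\big)+Ae^{-N/A}.
\]
\end{lem}
\begin{proof}
Measure distances in $\Theta$ by $\|\log(\theta/\theta')\|_\infty$. The closure of $\Theta$ is compact, so there is $\gamma\in(0,\delta/2)$ such that hypotheses at distance more than $\delta/2$ satisfy $\int\sqrt{\theta\theta'}\,d\nu\le e^{-6\gamma}$. Let $F\subset\Theta$ be a finite $\gamma$-net. Let $L(q)=\int p\log q\,d\nu$, and let $\hat L$ be its empirical version on the first $\lceil\eps N\rceil$ samples. By Hoeffding's inequality, $|\hat L-L|\le\gamma$ on $F$ except with exponentially small probability. Assume this event for now.

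Let $\theta_*$ maximize $\hat L$ on $F$, so that $\sup_\Theta L\le\hat L(\theta_*)+2\gamma$. Suppose that some $q\in F$ at distance more than $\delta/2$ from $\theta_*$ has $\hat L(q)\ge\hat L(\theta_*)-3\gamma$. The learner then outputs the normalized version of $\sqrt{q\theta_*}$. Its value of $L$ is at least $\hat L(\theta_*)-4\gamma+6\gamma$, so its regret is nonpositive.

If there is no such $q$, the learner runs a nearly optimal rule for $\Theta(\theta_*,\delta)$ on the remaining samples. Any $\theta$ with $L(\theta)\ge L(\theta_*)$ has a net point $q$ with $\hat L(q)\ge\hat L(\theta_*)-3\gamma$, and hence lies in $\Theta(\theta_*,\delta)$. Competing with this subclass therefore suffices. On the exceptional event, either bound on the regret increases by at most $\log\Lambda$.
\end{proof}

This brings us to the main result.

\begin{thm}\label{thm:price}
Assume \eqref{bounded}, let $\Theta$ be totally bounded in $L_\infty(\nu)$, and let $1/2<\alpha\le1$. Then
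\[
\limsup_{N\to\infty}N^\alpha R_N^*(\Theta,\Phi)\le\frac{4^\alpha}{2\alpha-1}\,\limsup_{N\to\infty}N^\alpha C_{c,N}(\Theta).
\]
\end{thm}
\begin{proof}
Let $\kappa$ be the upper limit on the right, which we may assume finite, and put $\rho=N^{-\alpha}$. Fix $\eps\in(0,1/4)$. Below, $A$ denotes constants that depend only on $\Lambda$, $\alpha$ and $\sup_ss^\alpha\tilde C(s)$, which is finite by \eqref{poisson}. Constants $A_\eps$ may also depend on $\eps$. A parameter $\delta\le\eps/4$ will be chosen small in terms of these constants.

By Lemma~\ref{lem:local} it suffices to treat the classes $\Theta(\theta_*,\delta)$. Replacing $\nu$ by $\theta_*\nu$, we may assume that $|\log\theta|\le\delta$ and $p\le B=\Lambda$. We keep $\tilde C$ for the original class, whose capacities dominate those of its subclasses. By \eqref{mC}, every law $\pi$ on the remaining hypotheses satisfies
\begin{equation}\label{mlocal}
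m_\pi(t)\le2e^\delta\,\tilde C(e^{-\delta}t)\le At^{-\alpha}\qquad(t>0).
\end{equation}
We will show that for large $N$, uniformly in $\theta_*$ and in the prior,
\begin{equation}\label{goal}
r(Y^{N-1})\le\Big(\frac{4^\alpha\kappa}{2\alpha-1}+A\eps\Big)\rho .
\end{equation}
The Theorem then follows from Lemmas~\ref{lem:dual} and~\ref{lem:local} as $\eps\to0$. We may assume $r(Y^{N-1})\ge0$. The sources need not be close to the hypotheses, so Lemma~\ref{lem:noisy} gives only a preliminary estimate.

\smallskip\noindent\emph{Step 1: the posterior variance is of order $\rho$.}
Let $k_0=N-\lceil\eps N\rceil\ge N/2$ and $t=N/(4B)$. By \eqref{poisson} and \eqref{rSG}, $r(G_t)\ge-A\rho$. On the other hand, \eqref{rv} and \eqref{cov} with $\lambda=1/(4B)$, together with Lemma~\ref{lem:heat} and \eqref{mlocal}, give $r(G_t)\le A\rho-v(G_t)/(4B)$. Hence $v(G_t)\le A\rho$.

Apply Lemma~\ref{lem:noisy} with $U$ a fresh sample from $\theta$. With \eqref{quad}, this gives $v(S_{N/4})\le A\rho$. The Poisson sample has at most $k_0$ points with probability at least $1/2$, so
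\begin{equation}\label{apriori}
v(Y^{k_0})\le A\rho .
\end{equation}

\smallskip\noindent\emph{Step 2: discretization.}
From now on $O=(k,Y^k)$, where $k$ is independent and uniform on $\{k_0,\dots,N-1\}$. Then $r(O)\ge r(Y^{N-1})\ge0$. For a function $U$ of $(p,\theta)$, write $p^U=E[p|O,U]$. By \eqref{quad} and the chain rule,
\begin{equation}\label{info}
E\|p^U-\hat p\|^2\le2B\,I(U;Y_{k+1}|O)\le\frac{2B}{\eps N}H(U|Y^{k_0}).
\end{equation}
We use this bound along a chain of nets, in the spirit of \cite{AAV}. Let $s_i=2^{-i}\sqrt\rho$, and let $F_i$ be a maximal $s_i$-separated subset of the support of $\theta$. By \eqref{mlocal} there are $t_i=A\,4^{i/\alpha}N\ge N$ with $m_\pi(t_i)\le s_i^2/8$ for every $\pi$.

Take $\pi$ uniform on the points of $F_i$ in a ball of radius $R$. The Gaussian channel at precision $t_i$ identifies the point with probability at least $1/2$, and carries information at most $t_iR^2/2$. By Fano's inequality the ball contains at most $4e^{t_iR^2}$ points of $F_i$. Integrating over $R$,
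\begin{equation}\label{kraft}
\sum_{q\in F_i}e^{-2t_i\|q-x\|^2}\le8\qquad\text{for every }x\in L_2(\nu).
\end{equation}
Consequently $H(q|x)\le2t_iE\|q-x\|^2+\log8$ for any random $q\in F_i$ and random $x$.

Let $\theta_i$ be the point of $F_i$ nearest to $\theta$, and let $\theta_{-1}=E[\theta|Y^{k_0}]$. Then $\theta_i=\theta$ for large $i$. Also $E\|\theta_i-\theta_{i-1}\|^2\le As_i^2$ for all $i\ge0$, where the case $i=0$ uses \eqref{apriori}. Since $N\rho\ge1$, it follows that
\begin{equation}\label{entropy}
H(\theta_0,\dots,\theta_i|Y^{k_0})\le A(i+1)\,4^{i(1/\alpha-1)}N\rho .
\end{equation}
Take $U=(\theta_0,\dots,\theta_i)$ in \eqref{info}. By Cauchy--Schwarz,
\[
E\Big\langle p-\hat p,\log\frac{\theta_i}{\theta_{i-1}}\Big\rangle
=E\Big\langle p^U-\hat p,\log\frac{\theta_i}{\theta_{i-1}}\Big\rangle
\le A_\eps\sqrt{i+1}\;2^{-i(2-1/\alpha)}\rho .
\]
These bounds are summable because $\alpha>1/2$. Moreover $E\ip{p-\hat p}{\log\theta_{-1}}=0$. Summing over $i$ and using $r(O)\ge0$ in \eqref{r}, we get
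\begin{equation}\label{close}
E\|\hat p-\theta\|^2\le2B\,E\,D(\hat p\|\theta)\le A_\eps\rho .
\end{equation}
Choose $j\le A_\eps$ such that $2^{-j}\le\eps$ and the bounds for $i>j$ sum to at most $\eps\rho$. Put $\vartheta=\theta_j$ and $\Delta_q=\|q-\vartheta\|^2$ for $q\in F_j$, and let $\vartheta'$ be the replica of $\vartheta$. Since $v(O)\le A\rho$ and $\|\theta-\vartheta\|\le\eps\sqrt\rho$,
\[
E\Delta_{\vartheta'}\le2v(O)+A\eps\rho\le A\rho .
\]
Replacing $\hat p$ by $\min\{\hat p,e^\delta\}$ can only decrease $\hat p\log(\hat p/\theta)-\hat p+\theta$. Taylor's formula then gives $E\,D(\hat p\|\theta)\ge\frac12e^{-\delta}v(O)$. Combining these estimates with \eqref{replica}, where $\ell$ is now the empirical mean, yields
\begin{gather}
r(O)\le E\big[X_{\vartheta'}-(\tfrac14+3\eps)\Delta_{\vartheta'}\big]+A\eps\rho,\label{offset}\\
X_q=\frac1k\sum_{i=1}^k\Big[\log\frac{q(Y_i)}{\vartheta(Y_i)}-\int p\log\frac q\vartheta\,d\nu\Big].\notag
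\end{gather}

\smallskip\noindent\emph{Step 3: the source hardly inflates the variances.}
Define
\[
\zeta=\max_{q,q'\in F_j}\Big[\int(p-1-\eps)(q-q')^2\,d\nu-\delta(\Delta_q+\Delta_{q'})\Big]\ge0 .
\]
Let $(q,q')$ be a maximizing pair, $U=(\vartheta,q,q')$ and $z=E(\Delta_q+\Delta_{q'})$. By \eqref{kraft} and \eqref{entropy}, $H(U|Y^{k_0})\le A_\eps N(\rho+z)$. By \eqref{info} and \eqref{close}, therefore, $E\|p^U-\theta\|^2\le A_\eps(\rho+z)$.

In $E\zeta$ we may replace $p$ by $p^U$. Since $\theta\le1+\eps/2$, we have $p^U-1-\eps\le(p^U-\theta)^2/(2\eps)$. Also $|q-q'|\le3\delta$. Hence, for small $\delta$,
\begin{equation}\label{zeta}
E\zeta\le A_\eps\delta^2(\rho+z)-\delta z\le\delta\rho .
\end{equation}

\smallskip\noindent\emph{Step 4: Gaussian replacement.}
We apply Lindeberg's method to a smoothed maximum, as used in \cite{Chatterjee}. Fix a function $u$ on $F_j$, condition on $(p,\theta,k)$, and put $\beta=t_j/\eps$, so that $\beta/k\le A_\eps$. Define the convex function
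\[
\Psi(x)=\frac1\beta\log\sum_{q\in F_j}\exp\Big(\beta\big[x_q-u(q)-(\tfrac14+2\eps)\Delta_q\big]\Big).
\]
Let $W$ be one of the $k$ i.i.d.\ summands of the vector $X$, so $|W_q|\le4\delta/k$. Let $V_q=(1+\eps)\ip{Z}{q-\vartheta}/k$. We claim that for small $\delta$ and every fixed $x$,
\begin{equation}\label{swap}
E\,\Psi(x+W-\eps\Delta/k)\le E\,\Psi(x+V)+\beta\zeta/k^2 .
\end{equation}
Let $\omega=\nabla\Psi(x)$, which is a probability vector, and let a bar denote averaging under $\omega$. With $\psi(a)=e^a-1-a\ge0$, every vector $w$ satisfies
\[
\Psi(x+w)-\Psi(x)=\bar w+\frac1\beta\log(1+\chi),\qquad\chi=\sum_q\omega_q\,\psi\big(\beta(w_q-\bar w)\big).
\]
Put $\Sigma=\sum_{q,q'}\omega_q\omega_{q'}\|q-q'\|^2$. For $w=W$ we use $\log(1+\chi)\le\chi$, $\psi(a)\le e^{|a|}a^2/2$ and
$E(W_q-W_{q'})^2\le e^{2\delta}k^{-2}\int p\,(q-q')^2d\nu$. By the definition of $\zeta$,
\[
E\,\Psi(x+W)-\Psi(x)\le(1+A_\eps\delta)\frac\beta{4k^2}\big[(1+\eps)\Sigma+2\delta\bar\Delta+\zeta\big].
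\]
For $w=V$, each argument of $\psi$ is a centered normal variable with variance $\sigma_q^2\le A_\eps\delta^2$. Thus $E\psi\ge\sigma_q^2/2$ and $E\psi^2\le A\sigma_q^4$. From $\log(1+\chi)\ge\chi-\chi^2/2$ and Jensen's inequality,
\[
E\,\Psi(x+V)-\Psi(x)\ge(1-A_\eps\delta)\frac\beta{4k^2}(1+\eps)^2\Sigma .
\]
Finally, every coordinate of $\beta(W-\eps\Delta/k)$ has size at most $A_\eps\delta$. So $\nabla\Psi(x+W-\eps\Delta/k)\ge\omega/2$ for small $\delta$, and convexity gives
\[
\Psi(x+W-\eps\Delta/k)\le\Psi(x+W)-\eps\bar\Delta/(2k).
\]
The last three displays imply \eqref{swap} for small $\delta$.

The square bracket in the first line of \eqref{offset} is at most $\Psi(X-\eps\Delta)+u(\vartheta')$, and $Eu(\vartheta')=Eu(\vartheta)$. Use \eqref{swap} to replace the $k$ summands of $X-\eps\Delta$, one at a time, by independent copies of $V$. By \eqref{zeta} the expected cost is at most $A_\eps\delta\rho\le\eps\rho$. The resulting Gaussian vector is distributed as $(1+\eps)\ip{Z}{q-\vartheta}/\sqrt k$. By convexity, replacing $k$ here by $k_0$ can only increase $E\Psi$. By \eqref{kraft},
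\[
\Psi(x)\le\max_q\big[x_q-u(q)-\tfrac14\Delta_q\big]+\frac{\log8}\beta,\qquad\frac{\log 8}\beta\le A\eps\rho .
\]
Let $\pi$ be the law of $\vartheta$. Minimizing over $u$, and then using Lemma~\ref{lem:heat} and \eqref{mlocal},
\[
r(O)\le\frac12\,\Omega_\pi\Big(\frac{2(1+\eps)}{\sqrt{k_0}}\Big)+A\eps\rho
\le e^\delta\int_{1/4}^\infty\tilde C\Big(\frac{e^{-\delta}k_0x}{(1+\eps)^2}\Big)\frac{dx}{\sqrt x}+A\eps\rho .
\]
By \eqref{poisson}, $\tilde C(s)\le(\kappa+o(1))s^{-\alpha}$. Since $\int_{1/4}^\infty x^{-\alpha-1/2}dx=4^\alpha/(2\alpha-1)$, this proves \eqref{goal}.
\end{proof}

On a finite alphabet total boundedness is automatic. Theorem~\ref{thm:price} then says that every class $\Theta$ that stays away from the faces of the simplex satisfies
\[
\limsup_N N R_N^*(\Theta,\Phi)\le4\limsup_N N C_{c,N}(\Theta)
\]
against all i.i.d.\ sources. The factor depends neither on the alphabet size nor on the singularities of $\Theta$.

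\section{Extremal Hypothesis Classes}\label{sec:extremal}
\subsection{A Hidden Biased Coin}
The extremal classes are products of one simple block. A block consists of $M\ge2$ independent coins, one of which is biased. Formally, $\nu$ is uniform on $\{-1,1\}^M$ and $p_{a,w}(y)=1+ay_w$, where $0\le a\le1/2$. Put $h=\log M$ and $D_a=D(p_{a,w}\|1)\le\frac12a^2(1+a^2)$. The biased coin becomes visible abruptly, after about $2h/a^2$ samples. This is an instance of the all-or-nothing phenomenon \cite{NZ}, and we prove the version that we need.

\begin{lem}\label{lem:coin}
Let $\eps\in(0,1)$, and let $n\ge1$ be the number of training samples.
\begin{enumerate}
\item[(i)] There is a rule, not depending on $(a,w)$, whose expected divergence from the source $p_{a,w}$ is at most $D_a\mathbf 1\{na^2\le2(1+\eps)h\}+A_\eps/n$. Here $A_\eps$ depends only on $\eps$.
\item[(ii)] Let $w$ be uniform and $(p,\theta)=(p_{s,w},p_{a,w})$. If $s^2\le\eps/4$ and $ns^2\le2(1-\eps)h$, then
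\[
r(Y^n)\ge sa+\tfrac12\log(1-a^2)-\frac{72s^2}{\eps^2h}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Choose $\eta>0$ with $(1-\eta)^3>1/(1+\eps)$. Let $\hat w$ be the coin with the largest mean over the first $n_1=\lceil(1-\eta)n\rceil$ samples. Predict this coin by the add-one rule on the remaining samples, and predict the others as fair. The add-one rule has risk at most $1/(n-n_1+1)\le1/(\eta n)$, so the total risk is at most $D_a\Pr(\hat w\ne w)+1/(\eta n)$. Hoeffding's inequality at the threshold $(1-\eta)a$ gives
\[
\Pr(\hat w\ne w)\le e^{-n_1\eta^2a^2/2}+e^{h-n_1(1-\eta)^2a^2/2}.
\]
If $na^2>2(1+\eps)h$, this is at most $2e^{-cna^2}$ with $c=c(\eps)>0$. Finally $D_ae^{-cna^2}\le1/(cn)$.

(ii) The hypothesis satisfies $\int p\log\theta\,d\nu=\frac12\log(1-a^2)+s\,\mathrm{artanh}\,a$, and $\mathrm{artanh}\,a\ge a$. Let $\pi_i$ be the posterior probability of coin $i$. The Bayes predictor satisfies
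\[
E\int p\log\hat p\,d\nu=E\,D(\hat p\|1)\le E\|\hat p-1\|^2=s^2E\sum_i\pi_i^2=s^2E\pi_w .
\]
Write $\pi_w=L_w/(M\bar L)$, where $L_i$ is the likelihood of coin $i$ and $\bar L$ is the average likelihood. Since $\bar L$ is the density of the data, $\Pr(\bar L\le e^{-\eps h/4})\le e^{-\eps h/4}$. The variable $\log L_w$ has mean $nD_s\le(1-3\eps/4)h$ and variance at most $2ns^2\le4h$. It therefore exceeds $(1-\eps/2)h$ with probability at most $64/(\eps^2h)$. Outside these two events $\pi_w\le e^{-\eps h/4}$. Hence $E\pi_w\le2e^{-\eps h/4}+64/(\eps^2h)\le72/(\eps^2h)$.
\end{proof}

Lemma~\ref{lem:coin} explains the shape of \eqref{T}. For large $h$, the capacity of a block is about $a^2/2$ until $t_0=2h/a^2$, and is negligible afterwards. A misspecified source can choose the bias $s\approx a\sqrt{t_0/N}$, which is just invisible at time $N$. The regret is then about $\frac12a^2(2\sqrt{t_0/N}-1)$, the transform of this step function. It is positive exactly when $t_0>N/4$.

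\subsection{Tightness of the Bounds}
\begin{thm}\label{thm:tight}
\begin{enumerate}
\item[(a)] For every $c<4$ there are a finite alphabet and a class $\Theta$, a finite union of arcs away from the faces of the simplex $\Phi$, such that
\[
\liminf_N NR_N^*(\Theta,\Phi)>c\,\limsup_N NC_{c,N}(\Theta).
\]
\item[(b)] For every $\alpha\in(0,1)$ there are $\Theta\subset\Phi$, both totally bounded in $L_\infty(\nu)$ and with values in $[1/2,2]$, such that $C_{c,N}(\Theta)\sim N^{-\alpha}$ and
\[
\lim_{N\to\infty}\frac{R_N^*(\Theta,\Phi)}{C_{c,N}(\Theta)}=
\begin{cases}4^\alpha/(2\alpha-1),&\alpha>1/2,\\ \infty,&\alpha\le1/2.\end{cases}
\]
\item[(c)] Let $c(x)=\sum_{j=1}^Jc_j\mathbf 1\{x\le x_j\}$ with $c_j>0$ and $x_j>1/4$. There are classes $\Theta_N\subset\Phi_N$ on finite alphabets, with $\Lambda_N\to1$, such that $\sqrt N\,C_{c,\lceil xN\rceil}(\Theta_N)\to c(x)$ at every continuity point $x>0$, and
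\[
\liminf_N\sqrt N\,R_N^*(\Theta_N,\Phi_N)\ge\int_{1/4}^\infty c(x)\,\frac{dx}{\sqrt x}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Each sample consists of independent blocks. The risks of product rules add over the blocks, and so do the Bayes regrets of product priors. Put $n=N-1$.

(a) Take $J$ blocks of $M$ coins and fix $\lambda\in(0,1)$. Let $\Theta$ consist of the products $\prod_{j=1}^Jp_{z\lambda^j,w_j}$ with $z\in[0,1/2]$ and arbitrary $w_j$. Apply Lemma~\ref{lem:coin}(i) to each block and sum a geometric series:
\[
\limsup_NNC_{c,N}(\Theta)\le\frac{(1+\eps)h}{1-\lambda^2}+JA_\eps .
\]
For the lower bound, give the source the bias $s=\sqrt{2(1-\eps)h/n}$ in every block, and take $z=2s$. By Lemma~\ref{lem:coin}(ii),
\[
\liminf_NNR_N^*(\Theta,\Phi)\ge4(1-\eps)h\sum_{j=1}^J(\lambda^j-\lambda^{2j})-\frac{144J}{\eps^2}.
\]
The infinite series equals $\lambda/(1-\lambda^2)$. Let $M\to\infty$ and then $J\to\infty$. The ratio of the two bounds tends to $4\lambda(1-\eps)/(1+\eps)$, which can be made larger than $c$.

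(b) For $j\ge j_0$ put
\[
t_j=e^{\sqrt j},\qquad\tfrac12a_j^2=t_j^{-\alpha}-t_{j+1}^{-\alpha},\qquad M_j=\big\lceil e^{t_ja_j^2/2}\big\rceil .
\]
Then $t_{j+1}/t_j\to1$ and $h_j=\log M_j\sim t_ja_j^2/2\to\infty$. Choose $j_0$ so that $\sum_{j\ge j_0}ja_j\le1/2$. Let $\Theta$ consist of all products $\prod_jp_{a_j,w_j}$, and $\Phi$ of all products $\prod_jp_{s_j,w_j}$ with $0\le s_j\le ja_j$. The products converge uniformly, so both classes are totally bounded with values in $[1/2,2]$.

Apply Lemma~\ref{lem:coin}(i) to the $O(\log^2n)$ blocks with $t_j\le n/(1+2\eps)$, and predict all other coins as fair. For large $n$ each selected block has $na_j^2>2(1+\eps)h_j$. The risk is therefore at most $(1+o(1))(1+2\eps)^\alpha n^{-\alpha}$. Conversely, fix $L>2$ and apply Lemma~\ref{lem:coin}(ii) with $s_j=a_j$ to the blocks with $n/(1-\eps)\le t_j\le Ln$. In the other blocks take $s_j=a_j$ and $w_j=1$, so that they contribute zero. Letting $\eps\to0$ and $L\to\infty$ gives $C_{c,N}(\Theta)\sim N^{-\alpha}$.

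For the regret, apply Lemma~\ref{lem:coin}(ii) instead to the blocks with $n/4\le t_j\le Ln$, using $s_j=a_j\sqrt{(1-\eps)t_j/n}$. These sources lie in $\Phi$ for large $n$. Such a block contributes at least $\frac12a_j^2\big(2\sqrt{(1-\eps)t_j/n}-1-o(1)\big)$, uniformly in $j$. The total is a Riemann sum, and so
\[
\liminf_NN^\alpha R_N^*(\Theta,\Phi)\ge\int_{1/4}^L\big(2\sqrt{(1-\eps)x}-1\big)\,\alpha x^{-\alpha-1}\,dx .
\]
Let $\eps\to0$ and then $L\to\infty$. The integral diverges if $\alpha\le1/2$. Otherwise it tends to $4^\alpha/(2\alpha-1)$, and Theorem~\ref{thm:price} gives the matching upper bound.

(c) Take $J$ blocks with $a_j^2=2c_j/\sqrt N$ and $M_j=\lceil\exp(c_jx_j\sqrt N)\rceil$. Let $\Theta_N$ use the biases $a_j$, and let $\Phi_N$ allow all biases up to $a_j\max\{1,\sqrt{x_j}\}$. The limit of the capacities follows from the two parts of Lemma~\ref{lem:coin} with $s_j=a_j$. With $s_j=a_j\sqrt{(1-\eps)x_j}$, part (ii) gives
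\[
\liminf_N\sqrt NR_N^*(\Theta_N,\Phi_N)\ge\sum_jc_j\big(2\sqrt{(1-\eps)x_j}-1\big),
\]
which tends to the stated integral as $\eps\to0$.
\end{proof}

In parts (a) and (b) the family $\Phi$ is totally bounded, so the condition $C_{c,N}(\Phi)\to0$ of \cite{VF} holds. That condition therefore does not imply $R_N^*\sim C_{c,N}(\Theta)$, even on a finite alphabet. Part (c) shows that the lower limit $1/4$ and the kernel $x^{-1/2}$ in \eqref{T} are both sharp.

\section{Supervised Batch Learning Extensions}\label{sec:ext}
In this section the samples are pairs $(X_i,Y_i)$ with a finite label set, and the hypotheses are conditional distributions with $\theta(y|x)\ge b$. The regret is $E\log\big[\theta(Y_N|X_N)/Q(Y_N|X^N,Y^{N-1})\big]$. Let $C_{c,N}(\Theta;\xi)$ be the well-specified min-max regret when the feature distribution $\xi$ is known.

\subsection{Known Feature Distribution}
This is the setting of the conjecture in \cite{VF}.

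\begin{cor}
Let $\xi$ be known, and let $\Phi$ contain all conditional distributions of the label. Then Theorem~\ref{thm:transform} holds with $\Lambda=1/b$ and with the capacities $C_{c,N}(\Theta;\xi)$. If $\Theta$ is totally bounded in the uniform norm, so does Theorem~\ref{thm:price}. The factor $4$ at $\alpha=1$ cannot be lowered uniformly over label sets.
\end{cor}
\begin{proof}
Regard $(x,y)$ as one letter, and let $\nu$ be the product of $\xi$ and the uniform law on the labels. All densities are at most $|\mathcal Y|$, and those of the hypotheses are at least $b|\mathcal Y|$. The regret of a joint predictor $Q$ equals the regret of its conditional plus $E\,D(\xi\|Q_X)$. Since $\xi$ is known, the supervised and unsupervised min-max values coincide. The last claim is Theorem~\ref{thm:tight}(a) with a constant feature.
\end{proof}

\subsection{Unknown Feature Distribution}
When nothing is known about the source, the same transform applies at the cost of a constant factor in the sample size. Let $\bar T_\Theta$ be \eqref{T} computed from $\sup_\xi C_{c,N}(\Theta;\xi)$, where $\xi$ ranges over finitely supported laws. For measurability we take $\Theta$ to be countable.

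\begin{thm}\label{thm:free}
Let $\Phi$ contain all distributions of $(X,Y)$. There is $A=A(b)$ such that
\[
R_N^*(\Theta,\Phi)\le\bar T_\Theta(b^3N/17)+Ae^{-N/A}.
\]
\end{thm}
\begin{proof}
Fix $x^N$, write $\theta_i=\theta(\cdot|x_i)$, and consider the following game. An adversary picks $(y^N,\theta)$. The learner sees the labels in a uniformly random subset $S\subset\{1,\dots,N\}$, and outputs a distribution $q_i$ for each $i\notin S$. It pays $\frac2NE\sum_{i\notin S}\log[\theta_i(y_i)/q_i(y_i)]$.

A strategy for this game gives a batch learner: place the test point at a random position, and reveal each training label with probability $1/2$. By exchangeability the regret of this learner is its expected payment. Averaging over its randomization can only lower the log-loss. As in Lemma~\ref{lem:dual}, it suffices to bound the payment for a finitely supported prior on $(y^N,\theta)$, with $q_i$ the posterior law of $y_i$.

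We use the Euclidean norm on arrays $(\theta_i(y))_{i,y}$. Let $\pi$ be the law of $\theta$, let $\theta'$ be a replica, and let $e_i=1$ for $i\in S$ and $e_i=-1$ otherwise. By \eqref{r} and \eqref{quad}, applied to each label, $N/2$ times the payment is at most
\[
E\sum_{i\notin S}\Big[\log\frac{\theta_i(y_i)}{\theta_i'(y_i)}-\frac14\|\theta_i'-\theta_i\|^2\Big]
=E\Big[\sum_{i=1}^Ne_i\psi_i(\theta_i')-\frac18\|\theta'-\theta\|^2\Big],
\]
where $\psi_i(q)=\log[q(y_i)/\theta_i(y_i)]+\frac18\|q-\theta_i\|^2$. The equality holds because $E\sum_{i\in S}\log[\theta_i'(y_i)/\theta_i(y_i)]=0$ by symmetry.

The signs $e_i$ are independent of $(y^N,\theta)$, and each $\psi_i$ is Lipschitz on the hypotheses with constant $5/(4b)$. As in \eqref{cov}, add $\frac14[u(\theta)-u(\theta')]$ and maximize over $\theta'$. Jensen's inequality replaces each $e_i$ by $\sqrt{\pi/2}$ times a standard normal variable. Then (F2) replaces the sum by $(2/b)\ip{Z}{\theta'-\theta}$. The payment is therefore at most
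\[
\frac1{2N}\,\Omega_\pi(8/b)\le\frac1{2N}\int_{1/4}^\infty m_\pi(b^2x/16)\,\frac{dx}{\sqrt x}.
\]
Let $\xi$ be the empirical law of $x^N$. After rescaling to the Euclidean norm, \eqref{mC} reads $m_\pi(t)\le2N\tilde C(bNt)$, with $\tilde C$ computed from $C_{c,N}(\Theta;\xi)$. Apply \eqref{poisson} with $\eta=1/17$.
\end{proof}

\section{Conclusions and Future Research Directions}\label{sec:conc}
We have shown that, for bounded densities, the well-specified capacities of $\Theta$ control the misspecified batch regret through the transform \eqref{T}, and that this transform is sharp. For totally bounded classes with capacity of order $N^{-\alpha}$, the worst-case price of misspecification is $4^\alpha/(2\alpha-1)$ when $1/2<\alpha\le1$, and is infinite when $\alpha\le1/2$.

These are worst-case prices over classes. A particular class may pay less, as the Bernoulli computations of \cite{VF} suggest, and we have not characterized the classes whose price is one. We also do not know the best constant in Theorem~\ref{thm:free}, or the right form of the bound for hypotheses that approach zero.

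\end{document}
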